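# Blinding M-ary Distributed Inference with a Fixed Number of Independent Byzantine Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinding thresholds for Byzantine attacks are usually computed as if every sensor were compromised independently with probability $\alpha$. We ask what happens when the number of compromised sensors is fixed. Each Byzantine node passes its M-ary symbol through its own flipping matrix, using private randomness. The fusion center knows the matrices, but not which of the $N$ sensors holds which.

We show that some fixed fraction $\alpha<1$ can drive the leakage, measured in total variation, to zero if and only if the possible symbol distributions lie on an ellipsoid. Otherwise, the least leakage has the order of the honest fraction at every network size. This is the case for Gaussian location estimation with any threshold quantizer. On an ellipsoid the leakage falls in steps: it has order $N^{-(k-1)/2}$ strictly between the $k$th and $(k+1)$st of a sequence of thresholds, the first of which is the classical blinding fraction. For distributions with full support, some $\alpha<1$ gives superpolynomial decay exactly when the family is finite and lies on an ellipsoid, and gives zero leakage exactly when the family is affinely subtransitive. Secret randomness shared by the attackers restores the classical threshold for one round, but the ellipsoid condition is again necessary if the same matrices are used twice.

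## I. Introduction

In a distributed inference network, sensors quantize their observations of a phenomenon and report the resulting symbols to a fusion center (FC). A Byzantine attacker captures some of the sensors and falsifies their reports. The standard measure of security is the blinding fraction: the smallest fraction of captured sensors that can make the reports independent of the phenomenon.

Marano *et al.*, in [2], determined this fraction for binary hypothesis testing when the attacker knows the true hypothesis. Rawat *et al.* [3] and Kailkhura *et al.* [4] studied nodes that independently flip their own binary decisions, for which the fraction is $1/2$. Nadendla, Han and Varshney, in [1], treated M-ary symbols and arbitrary inference tasks. They showed that a fraction $(M-1)/M$ suffices if every Byzantine node replaces its symbol by a uniformly chosen different one. Lin *et al.*, in [5], found the least compromising probability that blinds a detection network when the attacker knows the statistics of the local outputs.

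These blinding conditions concern the distribution of a single report. That distribution determines the joint distribution if the sensors are compromised independently. However, the network in [1] is introduced with a given fraction of compromised nodes, and the analysis of its reputation scheme uses exactly $N\alpha$ of them. With a fixed count the reports are dependent. Is the FC then still blind, and if not, can a better attack make it so?

Abrardo *et al.*, in [6], derived the optimal fusion rule for a known number of Byzantine nodes with binary states and reports, and studied the resulting game by simulation. Chen and Wang [7] found error exponents for detection with anonymous sensors of fixed composition. Tang and Polyanskiy [8] and Han and Niles-Weed [9] bounded the divergence between a randomly permuted sample and its i.i.d. counterpart independently of the sample size. These upper bounds do not decide whether an attacker can remove the remaining information. To our knowledge, that question has not been posed.

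This paper makes three contributions, for independent flipping with matrices known to the FC. First, we characterize the inference problems that can be blinded asymptotically. The estimation example of [1] is not among them, for any $M$ or any fixed $\alpha<1$. Second, we find the order of the least leakage between successive thresholds. Even for binary detection with one-bit reports, the threshold for vanishing leakage ranges from $1/2$ up to $8/9$. Third, for distributions with full support, we characterize superpolynomial and perfect blinding. The latter is governed by the subtransitive sets of Leader, Russell and Walters [14], which arose in Euclidean Ramsey theory.

Several of our tools are borrowed. Moment matching for sums of independent indicators was developed in [10]–[12], and equal-weight quadrature in [13]. The alternating measures in Appendix B are versions of the switching components of discrete tomography [16]. We prove the forms that we need.

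Section II gives the model, and Section III the ellipsoid criterion. Section IV treats a given budget of compromised nodes, and Section V treats perfect blinding. Section VI considers shared randomness, and Section VII concludes.

## II. System Model

There are $N$ sensors and a parameter $\theta\in\Theta$. Given $\theta$, the quantized observations are i.i.d. on $\{1,\dots,M\}$, with a distribution $p_\theta$ written as a row vector. Let $\mathcal F=\{p_\theta:\theta\in\Theta\}$, and assume $|\mathcal F|\ge2$. We write $\mathcal S$ for the set of $M\times M$ row-stochastic matrices, $\mathbf 1$ for the all-one column, and $p_\circ$ for the uniform distribution. A node with matrix $\mathbf 1c$ ignores its observation and reports a sample from $c$.

A fixed number $H\ge1$ of the sensors are honest. An *attack* is a list $P_1,\dots,P_N\in\mathcal S$ with $P_1=\dots=P_H=I$. A uniformly random permutation, hidden from the FC, assigns the matrices to the sensors. A sensor with matrix $P$ changes symbol $l$ to $m$ with probability $P_{lm}$, independently of the other sensors. The channels are ideal.

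The attacker may know $\mathcal F$, but does not know $\theta$. Our lower bounds therefore also apply to the attacker of [1], who does not know the quantizer. The FC knows the list, as is implicit in the divergence and Fisher information criteria of [1]. We relax this assumption in Section VI.

The reports are exchangeable, so their histogram $X=(X_1,\dots,X_M)$ is sufficient. Under $p\in\mathcal F$,

$$\mathbb E_p\prod_m z_m^{X_m}=\prod_{i=1}^N\langle pP_i,z\rangle. \tag{1}$$

The *leakage* of the attack is

$$L=\sup_{p,p'\in\mathcal F}\mathrm{TV}\big(\mathrm{Law}_p X,\ \mathrm{Law}_{p'}X\big).$$

Between two equally likely parameter values, the least error probability is $(1-\mathrm{TV})/2$. Thus $L=0$ means that the FC is blind. Let $L^*(N,H)$ be the minimum of $L$ over all attacks. It exists because $L$ is lower semicontinuous on a compact set.

The phrase *at fraction $\alpha$* means that $N\to\infty$ and $H/N\to1-\alpha$, with $M$, $\mathcal F$ and $\alpha\in(0,1)$ fixed.

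## III. Optimal Byzantine Attacks with a Fixed Count

Consider first the attack of [1], with exactly $N/M$ honest nodes. The mean of $X$ is $Np_\circ$ for every $p$, but

$$\frac1N\,\mathrm{Cov}_pX=\mathrm{diag}(p_\circ)-p_\circ^Tp_\circ-\frac{(p-p_\circ)^T(p-p_\circ)}{M-1}.$$

The parameter is still present in the fluctuations. To see when another attack can remove it, call $\mathcal F$ *ellipsoidal* if there is a positive definite matrix $G$ with

$$pGp^T=1\qquad\text{for all }p\in\mathcal F. \tag{2}$$

Suppose that $\mathcal F$ is not ellipsoidal. In the space of symmetric matrices, let $\mathcal V$ be the span of the differences $p^Tp-p'^Tp'$ with $p,p'\in\mathcal F$. Then $\mathcal V^\perp$ misses the open cone of positive definite matrices. By separation, $\mathcal V$ contains a nonzero positive semidefinite matrix. After scaling, it has the form

$$W=\sum_jc_j\,p_j^Tp_j,\qquad \sum_jc_j=0,\qquad\sum_j|c_j|=2,$$

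for finitely many $p_j\in\mathcal F$. Since $\mathbf 1^TW\mathbf 1=0$, we have $W\mathbf 1=0$, that is, $\sum_jc_jp_j=0$. Choose $m$ with $\sigma:=W_{mm}>0$. Then $\sigma=-\sum_jc_jp_j(m)(1-p_j(m))\le1/4$.

Fix any attack. Let $y_i$ be column $m$ of $P_i$, and put

$$w_{ij}=p_jy_i(1-p_jy_i)\in[0,1/4],\qquad V_j=\sum_iw_{ij}.$$

Thus $V_j$ is the variance of $X_m$ under $p_j$. We have

$$\sum_jc_jV_j=-\sum_iy_i^TWy_i\le-H\sigma, \tag{3}$$

because every term $y_i^TWy_i$ is nonnegative and each honest term equals $\sigma$. Hence $V_{j'}-V_j\ge H\sigma$ for some $j,j'$.

To turn this gap into leakage, let $\varphi_j(t)=\mathbb E_{p_j}e^{\mathrm itX_m}$ and $s=4\sin^2(t/2)$. Then

$$|\varphi_j(t)|^2=\prod_i(1-sw_{ij}). \tag{4}$$

Choose $t$ so that $s=8\sigma/N$, and let $\ell_j=-\log|\varphi_j(t)|$. Since $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$,

$$\frac{sV_j}2\le\ell_j\le\frac{sV_j}2+\frac{2\sigma^2}N\le\frac38 .$$

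It follows that $\ell_{j'}-\ell_j\ge(4H-2)\sigma^2/N\ge2\sigma^2H/N$. Therefore

$$2L\ge e^{-\ell_j}-e^{-\ell_{j'}}\ge2e^{-3/8}\sigma^2H/N.$$

As $e^{-3/8}>2/3$, this proves the lower bound in the following theorem.

**Theorem 1.** *There is a fraction $\alpha<1$ at which $L^*\to0$ if and only if $\mathcal F$ is ellipsoidal. If $\mathcal F$ is not ellipsoidal, then for all $N\ge H\ge1$,*

$$\frac23\,\sigma^2\,\frac HN\ \le\ L^*(N,H)\ \le\ C_M\frac HN, \tag{5}$$

*where $\sigma>0$ depends only on $\mathcal F$, and $C_M$ only on $M$.*

*Proof:* The remaining assertions are proved in Appendix A. ∎

### Examples

*Estimation.* Let each sensor observe $\theta$ in $\mathcal N(0,\tau^2)$ noise and use finite thresholds $\lambda_1<\dots<\lambda_{M-1}$, as in [1]. If $\Theta$ contains an open interval, then $\mathcal F$ is not ellipsoidal.

To see this, use the affine coordinates $x_m=\Phi((\lambda_m-\theta)/\tau)$, where $\Phi$ is the standard normal distribution function. Equation (2) becomes $Q(x)+\ell(x)+b=0$, with $Q$ positive definite and $\ell$ linear. By analyticity it would hold for all real $\theta$. Letting $\theta\to\infty$ gives $b=0$. If $\ell\ne0$, its nonzero term of largest index dominates, so $\log|\ell(x)|\sim-\theta^2/(2\tau^2)$. But $\log Q(x)\sim-\theta^2/\tau^2$. Hence $\ell=0$ and $Q(x)=0$, a contradiction.

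*Classification.* Linearly independent distributions are ellipsoidal. In contrast, $M(M+1)/2$ generic distributions are not. Their matrices $p^Tp$ span the symmetric matrices, so the only symmetric solution of (2) is the singular matrix $\mathbf 1\mathbf 1^T$. In particular, three distinct hypotheses cannot be blinded when $M=2$, whereas three linearly independent ones can be when $M=3$. In this sense, finer quantization can help the attacker.

## IV. Leakage in the Presence of Resource-Constrained Byzantine Attacks

We now fix the fraction $\alpha$. An attack is described by its empirical measure $\mu_N=N^{-1}\sum_i\delta_{P_i}$.

Call a finite measure $\mu$ on $\mathcal S$ *$k$-balanced* if $\int f(pP)\,d\mu(P)$ is the same for all $p\in\mathcal F$, for every polynomial $f$ of degree at most $k$. Call it *balanced* if its image under $P\mapsto pP$ is the same for all $p\in\mathcal F$. The honest nodes force an atom at $I$, which leads to the following problem.

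**Problem 1.** *Given $k\ge1$, minimize $1-\mu(\{I\})$ over the $k$-balanced probability measures $\mu$ on $\mathcal S$.*

Denote the minimum by $\alpha_k$. It is attained, since the feasible set is nonempty and weakly compact and $\mu(\{I\})$ is upper semicontinuous. Clearly $\alpha_1\le\alpha_2\le\cdots$. The number $\alpha_1$ is the classical blinding fraction: the least $\alpha$ for which some $P$ makes $(1-\alpha)p+\alpha pP$ constant on $\mathcal F$. By [1], $\alpha_1\le(M-1)/M$.

**Theorem 2.** *Let $k\ge1$. At fraction $\alpha$, the following hold.*

1. *If $\alpha<\alpha_1$, then $L^*\to1$.*
2. *If $\alpha<\alpha_{k+1}$, then $\liminf N^{(k-1)/2}L^*>0$.*
3. *If $\alpha>\alpha_k$, then $L^*=O(N^{-(k-1)/2})$.*

*In particular, $L^*\asymp N^{-(k-1)/2}$ when $\alpha_k<\alpha<\alpha_{k+1}$. If $\mathcal F$ is ellipsoidal, then $\alpha_k<1$ for every $k$. Otherwise $\alpha_2=1$.*

*Proof:* See Appendix A. ∎

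Thus $\alpha_2$ is the threshold for vanishing leakage.

It matters that the nodes may use different matrices. If they all use one matrix, as in [1], then $\liminf L>0$ at every fraction whenever $|\mathcal F|\ge3$. Otherwise, Lemma 1 in Appendix A would give a 2-balanced measure $(1-\alpha)\delta_I+\alpha\delta_P$. Its images have a common mean $\nu$ and a common covariance $\frac{1-\alpha}{\alpha}(p-\nu)^T(p-\nu)$. This determines $p-\nu$ up to sign, so $|\mathcal F|\le2$.

### A. Example: Binary Detection

Let $M=2$, with local false-alarm and detection probabilities $P_F\ne P_D$. Put $\beta=(P_F+P_D)/2$, and relabel the symbols so that $\beta\le1/2$. Here $\alpha_1=1/2$, but

$$\frac{\alpha_2}{1-\alpha_2}=\begin{cases}(1-\beta)/\beta,&1/4\le\beta\le1/2,\\[2pt] 8(1-\beta)(1-2\beta),&0<\beta<1/4.\end{cases} \tag{6}$$

So $\alpha_2=1/2$ only when $P_F+P_D=1$, and $\alpha_2\to8/9$ as $\beta\to0$.

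To prove (6), view a flipping matrix as an affine map $f:[0,1]\to[0,1]$ with slope $s$ and value $y=f(\beta)$. A measure is 2-balanced exactly when $\mathbb Es=\mathbb E[sy]=0$. The constraint $f(1)\in[0,1]$ gives $-y\le(1-\beta)s\le1-y$. Put $t=\max(\beta,1/4)$ and $h=(1-\beta)s(2t-y)$.

- If $y\le2t$, then $h\ge-y(2t-y)\ge-t^2$.
- If $y>2t$, then $h\ge-(1-y)(y-2t)\ge-(1/2-t)^2\ge-t^2$.

Since $\mathbb Eh=0$, we obtain $(1-\alpha_2)(1-\beta)(2t-\beta)\le\alpha_2t^2$. This is the lower bound in (6).

For equality, give $I$ weight one. If $\beta\ge1/4$, give weight $(1-\beta)/\beta$ to $f(x)=\beta(1-x)/(1-\beta)$. If $\beta<1/4$, take $f(x)=(1-x)/(4(1-\beta))$, and give $f$ and $1-f$ the weights $2(1-\beta)(3-4\beta)$ and $2(1-\beta)(1-4\beta)$. Both balance equations hold in each case, and normalizing gives (6).

### B. Example: Phase Estimation

Let $M\ge3$, $0<r<1$, and

$$p_\theta(m)=\frac{1+r\cos(\theta-2\pi m/M)}M,\qquad 0\le\theta<2\pi.$$

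We claim that $\alpha_k\ge k/(k+1)$, with equality if $k+1$ divides $M$.

With $\omega=e^{2\pi\mathrm i/M}$, we can write

$$\sum_m(p_\theta P)_m\,\omega^m=\tfrac r2\,a\,e^{\mathrm i\theta}+b_0+b_1e^{-\mathrm i\theta},\qquad a=\frac1M\sum_{l,m}P_{lm}\,\omega^{m-l},$$

where $b_0,b_1$ do not depend on $\theta$. Here $|a|\le1$, and $a=1$ at $P=I$. Take $j$th powers and compare the coefficients of $e^{\mathrm ij\theta}$. This shows that a $k$-balanced probability measure has $\mathbb Ea^j=0$ for $1\le j\le k$. The harmonic function

$$\mathrm{Re}\Big[1+2\sum_{j=1}^k\Big(1-\frac j{k+1}\Big)a^j\Big]$$

is the Fejér kernel on the unit circle, so it is nonnegative on the disc. It has expectation one and equals $k+1$ at $a=1$. Hence $\mu(\{I\})\le1/(k+1)$.

If $k+1$ divides $M$, take the uniform measure on the cyclic shifts by multiples of $M/(k+1)$. It averages every trigonometric polynomial in $\theta$ of degree at most $k$ to a constant, and so attains the bound. Table I gives the result for $M=12$.

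**Table I.** Least leakage in phase estimation with $M=12$.

| Fraction $\alpha$ | $L^*$ |
|---|---|
| $(0,1/2)$ | tends to $1$ |
| $(1/2,2/3)$ | order $1$ |
| $(2/3,3/4)$ | order $N^{-1/2}$ |
| $(3/4,4/5)$ | order $N^{-1}$ |

## V. Perfect Blinding of the Fusion Center

We next ask when the attacker can beat every polynomial rate, or remove the leakage entirely.

Call $\mathcal F$ *affinely subtransitive* if some injective linear map $\mathbb R^M\to\mathbb R^n$ sends it into a single orbit of a finite group of $n\times n$ matrices. Geometrically, a nondegenerate affine copy of $\mathcal F$ lies in a finite set with a transitive symmetry group. Such a family is finite. It is also ellipsoidal, because a finite matrix group preserves an inner product.

**Theorem 3.** *Suppose that every $p\in\mathcal F$ has full support.*

1. *There is a fraction $\alpha<1$ at which $L^*$ decays faster than every power of $N$ if and only if $\mathcal F$ is finite and ellipsoidal.*
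2. *$L^*(N,H)=0$ for some $N\ge H\ge1$ if and only if $\mathcal F$ is affinely subtransitive. In that case, there is an $N_0$ such that $L^*(N,H)=0$ whenever $N\ge N_0H$.*

*The two necessity statements hold without the support assumption.*

*Proof:* See Appendix B. ∎

Linearly independent distributions are affinely subtransitive, since they can be mapped to standard basis vectors. On the other hand, almost every set of four points on a circle admits no nonconstant affine map into a finite transitive set. This was proved by Leader, Russell and Walters [14], and extended to higher dimensions by Eberhard [15]. All four cases in Table II therefore occur.

**Table II.** Families with full support, at a fixed fraction $\alpha$ sufficiently close to one.

| Geometry of $\mathcal F$ | Least leakage | Example |
|---|---|---|
| Not ellipsoidal | bounded away from zero | Gaussian location |
| Ellipsoidal and infinite | polynomially small | phase estimation |
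| Ellipsoidal and finite, but not affinely subtransitive | superpolynomially small, never zero | four generic phases |
| Affinely subtransitive | zero | linearly independent hypotheses |

## VI. Mitigation of Attacks with Shared Randomness

Suppose now that the attacker draws the list at random, independently of $\theta$, and conceals the outcome from the FC. The list must still contain at least $H$ identity matrices. This lets the attacker imitate independent compromise. The FC can respond by collecting a second round of reports, unless the attacker also renews the list.

**Theorem 4.** *For secret random lists, the following hold.*

1. *At any fraction $\alpha>\alpha_1$, the leakage from one round can be made exponentially small in $N$.*
2. *Suppose that $\mathcal F$ is not ellipsoidal. If the same list is used in two rounds, with the same $\theta$ and with independent observations and flips, then the pair of histograms has leakage at least $4\sigma^2(H/N)^2$.*
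3. *Zero leakage in one round requires $N\ge H|\mathcal F|$.*

*Proof:* For part 1, draw $N$ matrices independently from a measure attaining $\alpha_1$. The resulting reports are i.i.d., with a law that does not depend on $p$. Fewer than $H$ of the matrices equal $I$ with exponentially small probability. On that event, use any admissible list instead.

For part 2, let $X_m,X_m'$ be the two counts of the symbol chosen in Section III. Given the list, $\mathbb E_{p_j}\cos(t(X_m-X'_m))$ is the product in (4). This product lies between $1-sV_j$ and $1-sV_j+s^2N^2/32$. By (3), and after averaging over the list,

$$\sum_jc_j\,\mathbb E_{p_j}\cos\big(t(X_m-X'_m)\big)\ge sH\sigma-\frac{s^2N^2}{32}.$$

Take $s=16\sigma H/N^2\le4$. Two of the expectations then differ by at least $8\sigma^2(H/N)^2$, and the statistic lies in $[-1,1]$.

For part 3, the generating polynomial of $X$ has degree $N$. By (1), it is divisible by $\langle p,z\rangle^H$ under $p$. If it is the same for all $p\in\mathcal F$, it is divisible by all these pairwise coprime factors. ∎

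## VII. Concluding Remarks

With a fixed number of independently flipping Byzantine nodes, the geometry of the symbol distributions determines whether the FC can be blinded. The ellipsoid condition decides asymptotic blinding. Under full support, affine subtransitivity decides perfect blinding. Our lower bounds give the FC an advantage over guessing between some pair of parameter values; they do not assert consistent inference from one round.

We have not determined the leakage at the thresholds $\alpha=\alpha_k$, the exact rate in the third row of Table II, or the least $N_0$ in Theorem 3.

## Appendix A: Proofs for Theorems 1 and 2

### A. Small Leakage Forces Balance

**Lemma 1.** *Let $k\ge1$. If a sequence of attacks with $N\to\infty$ has $L=o(N^{-(k-1)/2})$, then every weak limit point of $\mu_N$ is $(k+1)$-balanced.*

*Proof:* Fix $p,p'\in\mathcal F$. For $x\in[-1,1]^M$, put $\zeta_m=\sqrt N(e^{\mathrm ix_m/\sqrt N}-1)$, so that $|\zeta_m|\le1$. Using principal logarithms, define

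$$\Lambda_p(x)=\sum_i\log\big(1+N^{-1/2}\langle pP_i,\zeta\rangle\big).$$

By (1), $e^{\Lambda_p}$ is the characteristic function of $X/\sqrt N$. Each of its $N$ factors has real part at least $1-1/(2N)$, so $|e^{\Lambda_p}|\ge1/2$. Hence $|e^{\Lambda_p-\Lambda_{p'}}-1|\le4L$. The exponent is continuous in $x$ and vanishes at $0$. Once $L\le1/8$, it is therefore the principal logarithm of its exponential, and $|\Lambda_p-\Lambda_{p'}|\le8L$.

Expanding the logarithms gives, uniformly in $x$,

$$\sum_{j=1}^{k+1}\frac{(-1)^{j-1}}jN^{1-j/2}D_j(\zeta)=O(L)+O(N^{-k/2})=o(N^{-(k-1)/2}),$$

where

$$D_j(\zeta)=\int\big(\langle pP,\zeta\rangle^j-\langle p'P,\zeta\rangle^j\big)\,d\mu_N(P).$$

The left side is a polynomial in $\zeta$ of degree at most $k+1$. Interpolate it on a fixed grid with $k+2$ values of each $x_m$. The interpolation nodes converge to distinct points, since $\zeta_m\to\mathrm ix_m$. Thus all its coefficients are $o(N^{-(k-1)/2})$.

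Since $D_j$ is homogeneous of degree $j$, its coefficients are $o(N^{(j-k-1)/2})$, and tend to zero for $j\le k+1$. Up to multinomial factors, these coefficients are the differences between the degree-$j$ moments of $pP$ and $p'P$. ∎

At fraction $\alpha$, every limit point $\mu$ has $\mu(\{I\})\ge1-\alpha$. If $N^{(k-1)/2}L^*\to0$ along a subsequence, Lemma 1 gives $\alpha\ge\alpha_{k+1}$. This proves part 2 of Theorem 2.

If $\alpha<\alpha_1$, no limit point is 1-balanced. Along any subsequence on which $\mu_N$ converges, $X/N$ then concentrates at different points under some $p$ and $p'$. This proves part 1.

### B. Balance Gives Small Leakage

**Lemma 2.** *Let $k\ge1$ and $\gamma>0$. Let $(q_i)_{i\le N}$ and $(q_i')_{i\le N}$ be lists of distributions that differ in at most $n$ places. Suppose that $q_i=q'_i=p_\circ$ in at least $\gamma N$ places, and that $\sum_if(q_i)=\sum_if(q'_i)$ for every polynomial $f$ of degree at most $k$. Then the histograms of independent samples from the two lists satisfy*

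$$\mathrm{TV}\le C(M,k,\gamma)\,n\,N^{-(k+1)/2}.$$

*Proof:* Assume $n\ge1$, and keep only the first $d=M-1$ counts. Let $b$ be their common mean. For a single sample from $q$, with count vector $Y\in\{0,e_1,\dots,e_d\}$, put

$$g_q(w)=\mathbb E\,e^{\langle w,Y-\mathbb EY\rangle},\qquad w\in\mathbb C^d.$$

Let $F=\prod_ig_{q_i}$ and $\tilde F=\prod_ig_{q'_i}$. Write $w=s+\mathrm it$, with $|s|\le N^{-1/2}$ and $t\in[-\pi,\pi]^d$.

Hoeffding's lemma gives $|g_q(w)|\le g_q(s)\le e^{|s|^2/2}$. Exponentially tilting $p_\circ$ by $s$ gives probabilities $\pi_m\ge e^{-2}/M$. Hence

$$\frac{|g_{p_\circ}(w)|^2}{g_{p_\circ}(s)^2}\le1-2\pi_M\sum_{m\le d}\pi_m(1-\cos t_m).$$

It follows that, for some $c=c(M,\gamma)>0$,

$$|F(w)|,\ |\tilde F(w)|\le e^{1/2}e^{-cN|t|^2}. \tag{7}$$

On $|w|\le1/3$, the function $\log g_q$ is analytic and bounded uniformly in $q$. Its Taylor coefficients of order $j$ are polynomials in $q$ of degree at most $j$. So $\sum_i(\log g_{q_i}-\log g_{q_i'})$ is $O(n)$ on this ball and has no terms of order at most $k$. By the Schwarz lemma, it is $O(n|w|^{k+1})$. Using $|e^y-e^{y'}|\le|y-y'|\max(|e^y|,|e^{y'}|)$, we obtain

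$$|F(w)-\tilde F(w)|\le Cn|w|^{k+1}e^{-cN|t|^2}. \tag{8}$$

For $|w|>1/3$, (8) follows directly from (7).

For $x\in\mathbb Z^d$, choose $s$ of length $N^{-1/2}$ in the direction of $x-b$, with $s=0$ if $x=b$. By Fourier inversion and (8), the two probabilities of $x$ differ by at most

$$\frac{e^{-\langle s,x-b\rangle}}{(2\pi)^d}\int_{[-\pi,\pi]^d}|F-\tilde F|\,dt\le Cn\,N^{-(k+1+d)/2}\,e^{-|x-b|/\sqrt N}.$$

The last factor has sum $O(N^{d/2})$ over $x$. ∎

We can now prove the upper bound in (5). It is trivial if $H>N/(2M)$. Otherwise, let $(M-1)H$ nodes use the matrix $(\mathbf 1\mathbf 1^T-I)/(M-1)$ of [1], and let the other Byzantine nodes use $\mathbf 1p_\circ$. Then $\sum_ipP_i=Np_\circ$. Apply Lemma 2 with $k=1$, $n=MH$ and $\gamma=1/2$.

### C. A Balanced Measure on an Ellipsoid

Let $E$ be the space of real $M\times M$ matrices $Z$ with $Z\mathbf 1=0$. Suppose that (2) holds. Let $Y$ be uniform on a small Frobenius ball about $0$ in $E$. For a distribution $c$ with full support, define

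$$\rho_c=\mathrm{Law}\big(\mathbf 1c+G^{1/2}Y\big). \tag{9}$$

For a small enough radius, this measure is supported in $\mathcal S$. It has constant positive density on a neighborhood of $\mathbf 1c$ in $\mathbf 1c+E$. One radius works for all $c$ in any compact set of distributions with full support.

The law of $Y$ is invariant under left multiplication by orthogonal matrices, and $pG^{1/2}$ is a unit vector for every $p\in\mathcal F$. So the law of $c+pG^{1/2}Y$ does not depend on $p$. Thus $\rho_c$ is balanced.

Let $\Psi:\mathcal S\to\mathbb R^D$ list the monomials of degrees $1,\dots,k$ in the $M(M-1)$ free entries of a stochastic matrix. Let $\mathcal K=\mathrm{conv}\,\Psi(\mathcal S)$. Whether a probability measure $\nu$ is $k$-balanced depends only on $\int\Psi\,d\nu$. Moreover,

$$\nu\ge\varepsilon\rho_c\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad\int\Psi\,d\nu\in\operatorname{int}\mathcal K. \tag{10}$$

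Otherwise, a supporting hyperplane would give a nonconstant polynomial that is nonnegative on $\mathcal S$ and has $\nu$-integral zero. It would vanish on an open set, which is impossible.

By (10), $\int\Psi\,d\rho_c=\varepsilon\Psi(I)+(1-\varepsilon)y$ for some $\varepsilon>0$ and $y\in\mathcal K$. Hence $\alpha_k\le1-\varepsilon<1$.

Conversely, suppose that $\mu$ is 2-balanced and has an atom at $I$. Then $G=\int PP^Td\mu$ is positive definite, and $pGp^T=\int|pP|^2d\mu$ is constant on $\mathcal F$. So $\mathcal F$ is ellipsoidal. This proves the last two assertions of Theorem 2.

### D. Realizing the Moments with Exactly $N$ Nodes

The next lemma is a form of the averaging theorem of Seymour and Zaslavsky [13].

**Lemma 3.** *If $y\in\operatorname{int}\mathcal K$, then for all sufficiently large $B$ and all $y'$ in a fixed neighborhood of $y$, the vector $By'$ is a sum of $B$ values of $\Psi$.*

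*Proof:* The directional derivatives of $\Psi$ at interior points of $\mathcal S$ span $\mathbb R^D$, since a nonconstant polynomial cannot have zero gradient on an open set. Choose $D$ linearly independent ones. By the inverse function theorem, the sums of $D$ values of $\Psi$ contain a ball, with some center $y_0$ and radius $r_0>0$. The sums of $DJ$ values then contain the ball with center $Jy_0$ and radius $Jr_0$.

By Carathéodory's theorem and rounding, for every $y''\in\mathcal K$ and every positive integer $b$, the vector $by''$ is within $C_0=(D+1)\max|\Psi|$ of a sum of $b$ values. Fix $J$ with $Jr_0>C_0$, and take

$$b=B-DJ,\qquad y''=(By'-Jy_0)/b.$$

For large $B$ and $y'$ near $y$, we have $y''\in\mathcal K$. Approximate $by''$ by a sum of $b$ values. What remains of $By'$ is within $C_0$ of $Jy_0$, and so is a sum of $DJ$ values. ∎

We now prove part 3 of Theorem 2. It is trivial for $k=1$. For $k\ge2$, we have $\alpha_2\le\alpha_k<\alpha<1$, so $\mathcal F$ is ellipsoidal. Let $\mu$ attain $\alpha_k$. Choose $\gamma>0$ with $(1-2\gamma)(1-\alpha_k)>1-\alpha$, and put

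$$\mu'=(1-2\gamma)\mu+\gamma\rho_{p_\circ}.$$

This measure is $k$-balanced and has mass $1-\gamma$.

Give $n_0=\lceil\gamma N\rceil$ nodes the matrix $\mathbf 1p_\circ$. For the other $B=N-H-n_0$ Byzantine nodes, we seek matrices with

$$\sum\Psi(P_i)=\frac{N-n_0}{1-\gamma}\int\Psi\,d\mu'-H\,\Psi(I). \tag{11}$$

After division by $B$, the right side converges to $\int\Psi\,d\nu$, where

$$\nu=\frac{\mu'-(1-\alpha)\delta_I}{\alpha-\gamma}.$$

This is a probability measure that dominates a positive multiple of $\rho_{p_\circ}$. By (10) and Lemma 3, (11) has a solution for all large $N$.

These $B$ matrices and the $H$ honest ones together have the same moments up to degree $k$ as $\mu'/(1-\gamma)$. The whole attack is therefore $k$-balanced. Lemma 2, with $n=N$, gives $L=O(N^{-(k-1)/2})$.

Finally, if $\mathcal F$ is ellipsoidal, any $\alpha\in(\alpha_2,1)$ gives $L^*\to0$. This completes the proofs of Theorems 1 and 2. ∎

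## Appendix B: Proof for Theorem 3

### A. Necessity

Suppose that the decay at fraction $\alpha<1$ is superpolynomial. By Theorem 2, $\alpha_k\le\alpha$ for all $k$, so $\mathcal F$ is ellipsoidal. Take a weak limit point $\mu$ of measures attaining $\alpha_k$ as $k\to\infty$. It is $k$-balanced for every $k$, and hence balanced. Also $\mu(\{I\})\ge1-\alpha$. Its common image has an atom of mass at least $1-\alpha$ at every $p\in\mathcal F$. Thus $|\mathcal F|\le1/(1-\alpha)$.

For part 2, note that the linear factors in (1) are irreducible and equal one at $z=\mathbf 1$. By unique factorization,

$$L=0\iff\text{the multiset }\{pP_1,\dots,pP_N\}\text{ is the same for all }p\in\mathcal F. \tag{12}$$

The map $p\mapsto(pP_1,\dots,pP_N)$ is linear, and it is injective because $P_1=I$. If $L=0$, it sends $\mathcal F$ into one orbit of the group that permutes the $N$ blocks. So $\mathcal F$ is affinely subtransitive.

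### B. Reduction to Nearly Constant Matrices

For sufficiency, let $\mathcal F=\{p_1,\dots,p_K\}$. The difficulty is that symmetries of an ellipsoid or of an orbit need not be stochastic matrices. They become stochastic after shrinking. We therefore first express an honest node in terms of nearly constant matrices.

Call $A$ *$\eta$-small* if $A=\mathbf 1c+Z$, where $c\in\mathrm{conv}\,\mathcal F$, $Z\in E$, and all entries of $Z$ have modulus less than $\eta$. By full support, the entries of $c$ are bounded below uniformly.

We extend the word *balanced* to signed measures on arbitrary matrices. Call such a measure *null* if its image under $P\mapsto p_jP$ is zero for every $j$. These maps are linear, so they respect convolution. A convolution is therefore null if, for each $j$, one of its factors has zero image under $P\mapsto p_jP$. Products of measures below denote convolutions.

**Lemma 4.** *For every $\eta>0$, there are finitely many $\eta$-small matrices $A$ and integers $m_A$ such that $\delta_I-\sum_Am_A\delta_A$ is null.*

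*Proof:* Take an integer $n>\max(K,K/\eta)$. Put $Z_j=(\mathbf 1p_j-I)/n$, so that $p_jZ_j=0$. For $a\in\mathbb Z_{\ge0}^K$ with $|a|:=\sum_ja_j\le n$, let $A_a=I+\sum_ja_jZ_j$.

If $|a|\le n-K$, the measure

$$\delta_{A_a}*\prod_{j=1}^K(\delta_0-\delta_{Z_j})$$

is null. So, modulo null measures, $\delta_{A_a}$ is an integer combination of the $\delta_{A_b}$ with $|a|<|b|\le n$. Start from $a=0$ and repeat until every index satisfies $|b|>n-K$. For such an index,

$$A_b=\mathbf 1c+(1-|b|/n)(I-\mathbf 1c),\qquad c=\sum_jb_jp_j/|b|,$$

which is $\eta$-small. ∎

Suppose that, for some $\eta$, every $\eta$-small $A$ admits a finite balanced measure $\xi_A\ge\delta_A$ on $\mathcal S$. Then

$$\xi=\delta_I+\sum_A\big(|m_A|\,\xi_A-m_A\delta_A\big) \tag{13}$$

is a finite balanced measure on $\mathcal S$ with $\xi\ge\delta_I$. It remains to construct the $\xi_A$ in the two cases.

### C. Affinely Subtransitive Families

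Let $p\mapsto pT$ be injective and send $\mathcal F$ into one orbit of a finite matrix group $\Gamma$. Choose $R$ with $TR=I$. For an $\eta$-small matrix $A=\mathbf 1c+Z$, define

$$A^g=\mathbf 1c+TgRZ,\qquad \xi_A=\sum_{g\in\Gamma}\delta_{A^g}.$$

Each $A^g$ has unit row sums, and is nonnegative if $\eta$ is small enough. The identity of $\Gamma$ gives $A$ itself. The multiset $\{pTg:g\in\Gamma\}$ is the same for all $p\in\mathcal F$, so $\xi_A$ is balanced.

The measure (13) now has nonnegative integer weights. It is thus a list of some length $N_0$ that contains $I$ and satisfies (12). If $N\ge N_0H$, take $H$ copies of this list and fill the remaining places with $\mathbf 1p_\circ$. This proves part 2.

### D. Finite Ellipsoidal Families

Let $E_j=\{Z\in E:p_jZ=0\}$. We claim that $E_i+E_j=E$ for $i\ne j$. Distinct distributions are linearly independent, so there is a column $y$ with $p_iy=1$ and $p_jy=0$. For $Z\in E$, we then have $Z-yp_iZ\in E_i$ and $yp_iZ\in E_j$.

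Let $\kappa_j$ be the uniform probability measure on the ball of radius $\eta$ about $0$ in $E_j$. By the claim, $\kappa_i*\kappa_j$ has a bounded density on $E$ for $i\ne j$.

For an $\eta$-small matrix $A=\mathbf 1c+Z$, put $C_j=\mathbf 1p_jA$. Consider

$$\chi=\delta_A*\prod_j(\delta_0-\kappa_j)\;-\;\sum_j(\delta_{C_j}-\delta_A*\kappa_j)*\prod_{i\ne j}(\delta_0-\kappa_i)\;+\;\sum_j\delta_{C_j}.$$

The first term is null. So is each term of the middle sum, because $p_jC_j=p_jA$. Each $\delta_{C_j}$ is balanced, because $C_j$ has equal rows. Hence $\chi$ is balanced.

On expanding, the terms $\delta_{C_j}$ and $\delta_A*\kappa_j$ cancel, and we are left with

$$\chi=\delta_A+\sum_j\sum_{i\ne j}\delta_{C_j}*\kappa_i+\chi_0.$$

Every term of $\chi_0$ contains two distinct factors $\kappa_i,\kappa_j$. Thus $\chi_0$ has a bounded signed density on $\mathbf 1c+E$.

All the terms are supported within $O(\eta)$ of $\mathbf 1c$. For $\eta$ small enough, uniformly in $c$, they lie in the neighborhood on which the measure $\rho_c$ of (9) has constant positive density. Adding a large multiple of $\rho_c$ to $\chi$ therefore gives a balanced measure $\xi_A\ge\delta_A$ on $\mathcal S$.

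Normalizing (13) now gives a balanced probability measure with an atom at $I$. Hence $\sup_k\alpha_k<1$. By Theorem 2, the decay is superpolynomial at every fraction $\alpha\in(\sup_k\alpha_k,1)$. This proves part 1. ∎
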